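\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convexity of strongly Tchebychev sets and functions\\ in Fr\'{e}chet smooth rotund Kadec spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} Let $X$ be a Banach space whose norm is Fr\'{e}chet smooth, rotund and Kadec. We prove that every approximatively compact Tchebychev subset of $X$ is convex. More generally, a lower semicontinuous function on $X$ is convex if all its proximal problems are well posed. Neither reflexivity, nor local uniform rotundity, nor rotundity of the dual is assumed, and the rotundity of $X$ may be replaced by the Krein--Milman property. The proof rests on a barycentre formula for proximal directions. The case of an arbitrary smooth Banach space is not settled.

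\bigskip

\section{Introduction}

Volle and Z\u{a}linescu \cite{VZ} showed that well-posedness forces convexity on every Banach space $X$: a lower semicontinuous (lsc) function $J$ is convex as soon as all the functions $J-x^{\ast}$, $x^{\ast}\in X^{\ast}$, attain a strong minimum. They deduced that a closed set $M$ is convex when all the generalized projection problems onto $M$ are well posed. In a Hilbert space these are the nearest point problems, and one recovers the theorem of Efimov and Stechkin \cite{ES} that a strongly Tchebychev set (that is, an approximatively compact Tchebychev set) is convex. By the recent counterexample of Bardamov and Skvortsov \cite{BS}, the word ``strongly'' cannot be removed.

Outside Hilbert spaces the two projections differ, and conjugate functions no longer describe the metric one. Some smoothness is then necessary, already in the plane. Whether the Efimov--Stechkin theorem holds in every smooth Banach space is an old question; see the surveys \cite{Vl}, \cite{BV}. The general results we know of are due to Vlasov \cite{Vl}. A Tchebychev set with continuous metric projection is convex if $X^{\ast}$ is rotund, which covers the smooth reflexive spaces. It is also convex if $X$ is smooth and compactly locally uniformly rotund (CLUR), meaning that unit vectors $w_{n}$ with $\Vert v+w_{n}\Vert\rightarrow2$ for some unit vector $v$ have a convergent subsequence. Both proofs produce long segments along which the distance to $M$ grows at almost unit speed. The assumption on $X$ is then used to pass to the limit along \emph{any} sequence of such segments.

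In this paper we \emph{select} the segments instead, and this is where well-posedness does more than continuity of the projection. By Fr\'{e}chet differentiability, a direction of long ascent is also, for a short time, a direction of steepest descent when it is reversed (Lemma \ref{lem2}). Descending in this way from a point $x$ we reach $M$, and well-posedness forces us to arrive close to the nearest point $p$. Consequently, the direction of $x-p$ is a limit of convex combinations of directions of long ascent from $p$ (Theorem \ref{t1}). An extreme point argument then replaces compactness (Proposition \ref{p1}).

Section 3 carries this out for lsc functions. The main result, Theorem \ref{t2}, is a metric counterpart of the convexity theorem of \cite{VZ}. It says that a function whose proximal problems are all well posed is convex, provided the norm is Fr\'{e}chet smooth and Kadec and every nonempty closed convex subset of the unit sphere has an extreme point. (For Tchebychev functions on Euclidean spaces see \cite{Wa}.)

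Section 4 contains the application to closed sets (Corollary \ref{c1}). Example \ref{ex1} shows that every nonreflexive space with separable dual has an equivalent norm to which our result applies and neither of Vlasov's does. It also shows that in Proposition \ref{p1} well-posedness cannot be weakened to uniqueness and local continuity of the solution. Section 5 gives two complements on solarity which need no smoothness, one for locally weakly uniformly continuous norms (Theorem \ref{t3}) and one for reflexive Kadec spaces (Proposition \ref{p2}). We have not been able to remove the Kadec property from Theorem \ref{t2}, nor to replace Fr\'{e}chet by G\^{a}teaux smoothness there.

\section{Notation and preliminaries}

Throughout, $X$ is a real Banach space with closed unit ball $B_{X}$, and $F(X)$ is the class of functions $J:X\rightarrow\mathbb{R}\cup\{+\infty\}$ not identically $+\infty$. The norm is \emph{Fr\'{e}chet smooth} if it is Fr\'{e}chet differentiable off the origin. In that case $\frac12\Vert\cdot\Vert^{2}$ is of class $C^{1}$, and we write $j$ for its derivative.

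A unit vector $v$ is a \emph{point of continuity} if every net in $B_{X}$ which converges weakly to $v$ converges in norm. It is a \emph{denting point} of $B_{X}$ iff it is both an extreme point and a point of continuity (\cite{LLT}). The norm is \emph{Kadec} if every unit vector is a point of continuity. For a Fr\'{e}chet smooth norm it is enough to check this on sequences, because the weak topology has countable tightness and the separable subspaces of $X$ have separable duals.

We set
\[
c(h,s):=\frac{\Vert h\Vert^{2}}{2s}\quad(s>0),\qquad c(0,0):=0,\qquad c(h,0):=+\infty\quad(h\neq0).
\]
The function $c$ is lsc and sublinear on $X\times\lbrack0,\infty)$. For $J\in F(X)$, $x\in X$ and $t>0$, consider the proximal problem
\[
P_{J}(x,t):\quad\text{minimize }J(y)+c(x-y,t)\ \text{ for }y\in X,
\]
and let $u(x,t)$ be its value. The problem is \emph{well posed} if it has a solution to which every minimizing sequence converges in norm. Since $c$ is subadditive,
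\begin{equation}
u(x+h,t+s)\leq u(x,t)+c(h,s).\label{r1}
\end{equation}

Suppose that $u$ is finite everywhere, and let $0<a<b$. From $J\geq u(0,2b)-\Vert\cdot\Vert^{2}/(4b)$ we see that the points which solve $P_{J}(x,t)$ up to an error $1$ stay bounded when $x$ is bounded and $a\leq t\leq b$. Hence $u$ is Lipschitz on bounded subsets of $X\times\lbrack a,b]$. If moreover $J$ is lsc, then $J=\sup_{t>0}u(\cdot,t)$.

We use Ekeland's variational principle in the following form, obtained by applying it to the function $(z,\tau)\mapsto\mp\tau$.

\medskip

\noindent(E) \emph{Let $Z$ be a nonempty closed bounded subset of $X\times\mathbb{R}$ and $L>0$. There is $(z,\tau)\in Z$ such that $(z+sw,\tau+s)\notin Z$ whenever $s>0$ and $\Vert w\Vert\leq L$. There is also $(z,\tau)\in Z$ such that $(z-sw,\tau-s)\notin Z$ for all such $s$ and $w$.}

\section{Strongly Tchebychev functions}

\begin{definition}
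\label{d1}A function $J\in F(X)$ is \emph{strongly Tchebychev} if $P_{J}(x,t)$ is well posed for all $x\in X$ and $t>0$. It is \emph{regular} if $u$ is finite and Fr\'{e}chet differentiable on $X\times(0,\infty)$ and satisfies
\[
\partial_{t}u+\tfrac12\Vert\nabla_{x}u\Vert_{\ast}^{2}=0.
\]
\end{definition}

For distance functions the next lemma is well known (see \cite{Fi}).

\begin{lemma}
\label{lem1}Assume that the norm is Fr\'{e}chet smooth. If the problems $P_{J}(x,t)$ have solutions $p(x,t)$ which depend continuously on $(x,t)\in X\times(0,\infty)$, then $J$ is regular. This is the case when $J$ is strongly Tchebychev.
\end{lemma}

Proof. Put $p:=p(x,t)$ and $p^{\prime}:=p(x+h,t+s)$. Then
\[
c(x-p^{\prime}+h,t+s)-c(x-p^{\prime},t)\leq u(x+h,t+s)-u(x,t)\leq c(x-p+h,t+s)-c(x-p,t).
\]
The function $c$ is $C^{1}$ on $X\times(0,\infty)$, and $p^{\prime}\rightarrow p$ as $(h,s)\rightarrow0$. So $u$ is Fr\'{e}chet differentiable at $(x,t)$, with $\nabla_{x}u=j(v)$ and $\partial_{t}u=-\frac12\Vert v\Vert^{2}$, where $v:=(x-p)/t$.

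If $J$ is strongly Tchebychev and $(x_{n},t_{n})\rightarrow(x,t)$, the solutions $p(x_{n},t_{n})$ are bounded. They therefore form a minimizing sequence for $P_{J}(x,t)$, and converge to $p(x,t)$. \hfill$\square$

\medskip

Inequality (\ref{r2}) below is the analogue for functions of Vlasov's construction of long segments \cite{Vl}. Inequality (\ref{r3}) says that the same direction can be followed backwards.

\begin{lemma}
\label{lem2}Let $J$ be regular, $x\in X$ and $t,T,\eta>0$. For every sufficiently small $s>0$ there is $w\in X$ such that
\begin{align}
u(x+Tw,t+T)&\geq u(x,t)+\tfrac{T}{2}\Vert w\Vert^{2}-\eta,\label{r2}\\
u(x-sw,t-s)&\leq u(x,t)-\tfrac{s}{2}\Vert w\Vert^{2}+\eta s.\label{r3}
\end{align}
\end{lemma}

Proof. For $\delta\in(0,1]$ consider the closed set
\[
Z_{\delta}:=\{(h,\tau)\in X\times\lbrack0,T]\mid u(x+h,t+\tau)\geq u(x,t)+c(h,\tau)-\delta\tau\},
\]
which contains $(0,0)$ and is contained in $Z_{1}$. Fix $y$ with $J(y)<\infty$. We have $u(x+h,t+\tau)\leq J(y)+c(x+h-y,t+\tau)$, and
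\[
\frac1\tau-\frac{1}{t+\tau}\geq\frac{t}{T(t+T)}\qquad(0<\tau\leq T).
\]
It follows that $Z_{1}$ is bounded. Let $L>0$ be a bound for $\Vert\nabla_{x}u(x+h,t+\tau)\Vert_{\ast}$ on $Z_{1}$, and let $(h,\tau)\in Z_{\delta}$ be given by the first part of (E).

Assume that $\tau<T$, and evaluate the derivatives of $u$ at $(x+h,t+\tau)$. Choose $e\in X$ with $\Vert e\Vert=\Vert\nabla_{x}u\Vert_{\ast}$ and $\langle e,\nabla_{x}u\rangle>\Vert e\Vert^{2}-\delta$. By regularity, $\langle e,\nabla_{x}u\rangle+\partial_{t}u>\frac12\Vert e\Vert^{2}-\delta$. Since $c$ is subadditive, $(h+\sigma e,\tau+\sigma)\in Z_{\delta}$ for small $\sigma>0$, a contradiction. Thus $\tau=T$.

The vectors $w_{\delta}:=h/T$ are bounded independently of $\delta$ and satisfy (\ref{r2}) with $\delta T$ in place of $\eta$. By (\ref{r1}), for $0<s\leq T$,
\[
u(x+sw_{\delta},t+s)\geq u(x+Tw_{\delta},t+T)-\tfrac{T-s}{2}\Vert w_{\delta}\Vert^{2}\geq u(x,t)+\tfrac s2\Vert w_{\delta}\Vert^{2}-\delta T.
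\]
On the other hand, $u$ is Fr\'{e}chet differentiable at $(x,t)$. So for every sufficiently small $s>0$, and for all $\delta$ at once,
\[
u(x+sw_{\delta},t+s)+u(x-sw_{\delta},t-s)\leq2u(x,t)+\eta s/2.
\]
Given such an $s$, take $w:=w_{\delta}$ with $\delta T\leq\min\{\eta,\eta s/2\}$. \hfill$\square$

\medskip

For $p$ with $J(p)<\infty$, $T>0$ and $\varepsilon\geq0$, put
\[
W_{p}(T,\varepsilon):=\{w\in X\mid u(p+Tw,T)\geq J(p)+\tfrac T2\Vert w\Vert^{2}-\varepsilon\}.
\]
Thus $w\in W_{p}(T,\varepsilon)$ iff $p$ solves $P_{J}(p+Tw,T)$ up to an error $\varepsilon$. By (\ref{r1}), these sets decrease when $T$ increases. We can now state the barycentre formula.

\begin{theorem}
\label{t1}Let $X$ be any Banach space and let $J\in F(X)$ be regular. Assume that one problem $P_{J}(x,t)$ is well posed, with solution $p$, and put $v:=(x-p)/t$. Then, for all $T,\varepsilon>0$, the vector $v$ belongs to the closed convex hull of
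\[
A(T,\varepsilon):=\{w\in W_{p}(T,\varepsilon)\mid\Vert w\Vert\leq\Vert v\Vert+\varepsilon\}.
\]
\end{theorem}

Proof. Let $C$ be this closed convex hull, with the convention $0\cdot C:=\{0\}$, and let $\rho:=\Vert v\Vert$. Fix $a\in(0,t)$. For $\eta>0$ let $Z_{\eta}$ be the set of $(z,\tau)\in X\times\lbrack a,t]$ such that
\begin{equation}
x-z\in(t-\tau)C,\qquad u(z,\tau)+c(x-z,t-\tau)\leq u(x,t)+\eta(t-\tau).\label{r4}
\end{equation}
This set is closed and bounded, and it contains $(x,t)$.

We claim that the following holds for every sufficiently small $\eta$: \emph{if $(z,\tau)\in Z_{\eta}$ and $w$ satisfies $(\ref{r2})$ at the point $(z,\tau)$, then $w\in A(T,\varepsilon)$.}

To see this, take $\eta_{n}\rightarrow0$ and corresponding $(z_{n},\tau_{n})$ and $w_{n}$. Choose $y_{n}$ with
\begin{equation}
J(y_{n})+c(z_{n}-y_{n},\tau_{n})\leq u(z_{n},\tau_{n})+\eta_{n},\label{r5}
\end{equation}
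and put $E_{n}:=c(z_{n}-y_{n},\tau_{n})+c(x-z_{n},t-\tau_{n})$. By (\ref{r4}) and (\ref{r5}),
\[
J(y_{n})+c(x-y_{n},t)\leq J(y_{n})+E_{n}\leq u(x,t)+(1+t)\eta_{n}.
\]
So $(y_{n})$ is minimizing for $P_{J}(x,t)$. Hence $y_{n}\rightarrow p$, $J(y_{n})\rightarrow J(p)$ and $E_{n}\rightarrow t\rho^{2}/2$.

Let $b_{n}:=\Vert z_{n}-y_{n}\Vert/\tau_{n}$. From the identity $c(h,s)=\rho\Vert h\Vert-\frac s2\rho^{2}+\frac s2(\Vert h\Vert/s-\rho)^{2}$ we get
\[
E_{n}\geq\rho\Vert x-y_{n}\Vert-\tfrac t2\rho^{2}+\tfrac a2(b_{n}-\rho)^{2}.
\]
Since $\Vert x-y_{n}\Vert\rightarrow t\rho$, we have obtained
\begin{equation}
y_{n}\rightarrow p,\qquad b_{n}\rightarrow\rho.\label{r6}
\end{equation}
Note that (\ref{r6}) does not involve the vectors $w_{n}$.

Next, (\ref{r2}) and (\ref{r5}) give
\begin{equation}
u(z_{n}+Tw_{n},\tau_{n}+T)\geq J(y_{n})+\tfrac{\tau_{n}}{2}b_{n}^{2}+\tfrac T2\Vert w_{n}\Vert^{2}-2\eta_{n}.\label{r7}
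\end{equation}
The left-hand side is at most $J(y_{n})+(\tau_{n}b_{n}+T\Vert w_{n}\Vert)^{2}/(2(\tau_{n}+T))$. Therefore
\[
\frac{\tau_{n}T}{2(\tau_{n}+T)}\,(b_{n}-\Vert w_{n}\Vert)^{2}\leq2\eta_{n},
\]
and $\Vert w_{n}\Vert\rightarrow\rho$. By (\ref{r1}), the left-hand side of (\ref{r7}) is also at most $u(y_{n}+Tw_{n},T)+\frac{\tau_{n}}{2}b_{n}^{2}$, so that
\[
u(y_{n}+Tw_{n},T)\geq J(y_{n})+\tfrac T2\Vert w_{n}\Vert^{2}-2\eta_{n}.
\]
As $u(\cdot,T)$ is Lipschitz on bounded sets, we may replace $y_{n}$ by $p$ here at the cost of an error tending to $0$. Thus $w_{n}\in A(T,\varepsilon)$ for large $n$, and the claim is proved.

Let now $\eta$ be as in the claim, and let $(z,\tau)\in Z_{\eta}$ be given by the second part of (E) with $L:=\rho+\varepsilon$. Assume that $\tau>a$. Lemma \ref{lem2}, applied at $(z,\tau)$, provides $s\in(0,\tau-a)$ and $w$ satisfying (\ref{r2}) and (\ref{r3}). By the claim $w\in A(T,\varepsilon)\subset C$, so $\Vert w\Vert\leq L$ and $x-z+sw\in(t-\tau+s)C$. By (\ref{r3}) and the subadditivity of $c$,
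\[
u(z-sw,\tau-s)+c(x-z+sw,t-\tau+s)\leq u(z,\tau)+c(x-z,t-\tau)+\eta s.
\]
Hence $(z-sw,\tau-s)\in Z_{\eta}$, a contradiction. So $\tau=a$.

We thus find $\eta_{n}\rightarrow0$ and points $(z_{n},a)\in Z_{\eta_{n}}$. Then $(x-z_{n})/(t-a)\in C$, and $\Vert z_{n}-p\Vert\rightarrow a\rho$ by (\ref{r6}). It follows that $\operatorname{dist}(v,C)\leq2a\rho/(t-a)$. Letting $a\rightarrow0$ we get $v\in C$. \hfill$\square$

\medskip

The next step turns the approximate directions of Theorem \ref{t1} into an exact one. We shall use the following condition on $X$:

\medskip

\noindent(K) \emph{The norm is Kadec, and every nonempty closed convex subset of the unit sphere has an extreme point.}

\medskip

\noindent The second half of (K) is automatic if $X$ is rotund. It also holds if $X$ has the Krein--Milman property, in particular if $X$ has the Radon--Nikodym property.

\begin{proposition}
\label{p1}Let $J$ be regular, let $P_{J}(x,t)$ be well posed with solution $p$, and put $v:=(x-p)/t$.

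\emph{(i)} If $v=0$, or if $v/\Vert v\Vert$ is a denting point of $B_{X}$, then $p$ solves $P_{J}(p+Tv,T)$ for every $T>0$.

\emph{(ii)} If the norm is Fr\'{e}chet smooth and \emph{(K)} holds, then $J(y)\geq J(p)+\langle y-p,j(v)\rangle$ for every $y\in X$.
\end{proposition}

Proof. Put $\rho:=\Vert v\Vert$. Let $K\subset\rho B_{X^{\ast\ast}}$ be the intersection of the weak$^{\ast}$ closures in $X^{\ast\ast}$ of the sets $A(T,\varepsilon)$, and let $\widehat{K}$ be the weak$^{\ast}$ closed convex hull of $K$. The sets $A(T,\varepsilon)$ are bounded and directed downwards. By Theorem \ref{t1}, the supremum of any $x^{\ast}\in X^{\ast}$ over each of them is at least $\langle v,x^{\ast}\rangle$. By compactness, $K$ is nonempty and has the same property. Hence $v\in\widehat{K}$.

Call $e\in X$ \emph{admissible} if $\Vert e\Vert=\rho$ and either $\rho=0$ or $e/\rho$ is a point of continuity. We make two observations about an admissible $e$.

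(a) \emph{If $e=(\alpha+\beta)/2$ with $\alpha,\beta\in\rho B_{X^{\ast\ast}}$, then $\alpha,\beta\in X$.} This is the argument of \cite{LLT}. Take nets $(\alpha_{i})$ and $(\beta_{k})$ in $\rho B_{X}$ converging weak$^{\ast}$ to $\alpha$ and $\beta$. The double net $(\alpha_{i}+\beta_{k})/2$ converges weakly to $e$, hence in norm. So both nets are Cauchy.

(b) \emph{If $e$ is an extreme point of $\widehat{K}$, then $e\in W_{p}(T,0)$ for every $T>0$.} Indeed, $e\in K$ by Milman's theorem. So $e$ is the weak limit of a net $w_{i}\in A(T_{i},\varepsilon_{i})$ with $T_{i}\rightarrow\infty$ and $\varepsilon_{i}\rightarrow0$. Then $\Vert w_{i}\Vert\rightarrow\rho$, and therefore $w_{i}\rightarrow e$ in norm. Eventually $w_{i}\in W_{p}(T,\varepsilon_{i})$, and we conclude by the continuity of $u$.

In case (i), $v$ is admissible and is an extreme point of $\rho B_{X}$. By (a) it is an extreme point of $\widehat{K}$, and (b) gives the assertion.

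In case (ii), consider
\[
D:=\{e\in X\cap\widehat{K}\mid\langle e,j(v)\rangle=\rho^{2}\}.
\]
This is a closed convex subset of the sphere of radius $\rho$ which contains $v$, and $j=j(v)$ on $D$ by smoothness. By (K), $D$ has an extreme point $e$, and $e$ is admissible. Suppose that $e=(\alpha+\beta)/2$ with $\alpha,\beta\in\widehat{K}$. By (a), $\alpha,\beta\in X$. Since $j(v)\leq\rho^{2}$ on $\widehat{K}$, both points lie in $D$, and so $\alpha=\beta$. Thus (b) applies, and for all $y\in X$ and $T>0$,
\[
J(y)\geq J(p)+\frac T2\Big(\Vert e\Vert^{2}-\Big\Vert e-\frac{y-p}{T}\Big\Vert^{2}\Big).
\]
Letting $T\rightarrow\infty$ we get $J(y)\geq J(p)+\langle y-p,j(e)\rangle$, and $j(e)=j(v)$. \hfill$\square$

\medskip

We come to the main result.

\begin{theorem}
\label{t2}Let the norm of the Banach space $X$ be Fr\'{e}chet smooth and satisfy \emph{(K)}; for instance, let it be Fr\'{e}chet smooth, rotund and Kadec. Then every lsc strongly Tchebychev function $J\in F(X)$ is convex.

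More generally, a lsc regular function $J$ on such a space is convex provided that, for each $t>0$, the problem $P_{J}(x,t)$ is well posed for a dense set of points $x$.
\end{theorem}

Proof. By Lemma \ref{lem1} it suffices to prove the second assertion. Let $P_{J}(x,t)$ be well posed, with solution $p$, and put $v:=(x-p)/t$. By the convexity of $c$, for all $x^{\prime},y\in X$,
\[
c(x^{\prime}-y,t)\geq c(x-p,t)+\langle(x^{\prime}-x)-(y-p),j(v)\rangle.
\]
We add the inequality of Proposition \ref{p1}(ii) and take the infimum over $y$. This gives
\[
u(x^{\prime},t)\geq u(x,t)+\langle x^{\prime}-x,j(v)\rangle\quad\forall x^{\prime}\in X.
\]
So the continuous function $u(\cdot,t)$ agrees on a dense set with its lsc convex envelope. This envelope is finite, hence continuous, and the two functions are equal. Consequently $J=\sup_{t>0}u(\cdot,t)$ is convex. \hfill$\square$

\section{Metric projections on closed sets}

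Let $M\subset X$ be nonempty and closed, with distance function $d$. For the indicator function $J=\iota_{M}$ we have $u(x,t)=d(x)^{2}/(2t)$, and $P_{J}(x,t)$ is the nearest point problem for $x$, whatever $t$ is. The set $M$ is \emph{Tchebychev} if every $x$ has exactly one nearest point $Px$ in $M$, and \emph{strongly Tchebychev} if $\iota_{M}$ is. A Tchebychev set is a \emph{sun} if
\[
P(x+\lambda(x-Px))=Px\quad\text{for all }x\in X,\ \lambda\geq0.
\]
In a G\^{a}teaux smooth space every sun is convex (\cite{Vl}). Theorem \ref{t2} and Lemma \ref{lem1} give the following extension of the Efimov--Stechkin theorem.

\begin{corollary}
\label{c1}Let the norm of $X$ be Fr\'{e}chet smooth and satisfy \emph{(K)}. Then every strongly Tchebychev subset of $X$ is convex. So is every Tchebychev set with continuous metric projection for which the nearest point problem is well posed at a dense set of points.
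\end{corollary}

We now show that this does not follow from Vlasov's two theorems, and that well-posedness is really used in Proposition \ref{p1}.

\begin{example}
\label{ex1}Every nonreflexive Banach space $X$ with separable dual has an equivalent norm $N$ with the following properties.

\emph{(i)} $N$ is Fr\'{e}chet smooth, rotund and Kadec.

\emph{(ii)} $N$ is not CLUR, and its dual norm is not rotund.

\emph{(iii)} There are a nonconvex closed set $M$ with $\iota_{M}$ regular, a nonempty open set $O$ disjoint from $M$, and a denting point $v$ of the unit ball, such that each $x\in O$ has the unique nearest point $x-d(x)v$ in $M$. Yet this point is not nearest to $x+sv$ for large $s$.
\end{example}

Proof. Write $X=\mathbb{R}\times Y$. Since $Y^{\ast}$ is separable, $Y$ has an equivalent norm $|\cdot|$ which is Fr\'{e}chet smooth and locally uniformly rotund (\cite[Ch.\ II]{DGZ}). By James's theorem there is $g\in Y^{\ast}$ of norm one which does not attain its norm. So $q(y):=|y|-g(y)$ is sublinear and positive for $y\neq0$, and $q^{2}$ is Fr\'{e}chet differentiable on $Y$. For $z=(r,y)$ put
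\begin{gather*}
\ell(z):=r-g(y),\qquad G(z):=\big(\ell(z)^{2}+q(y)^{2}\big)^{1/2},\qquad H(z):=3r+G(z),\\
N(z):=\big(H(z)_{+}^{2}+H(-z)_{+}^{2}\big)^{1/2}.
\end{gather*}

(i) The function $G$ is continuous and sublinear, and off the origin it is positive and Fr\'{e}chet differentiable. Moreover $H(z)+H(-z)\geq2\max\{|y|,|\ell(z)|\}$. Hence $N$ is an equivalent Fr\'{e}chet smooth norm.

Let a net $z_{i}=(r_{i},y_{i})$ in the unit ball of $N$ converge weakly to a unit vector $z=(r,y)$. By symmetry we may assume that $H(z)>0$. Both terms of $N^{2}$ are weakly lsc, so $H(z_{i})\rightarrow H(z)$. Then $q(y_{i})\rightarrow q(y)$, whence $|y_{i}|\rightarrow|y|$ and $z_{i}\rightarrow z$ in norm. Thus $N$ is Kadec.

Suppose that $N=1$ on a segment $[z,z^{\prime}]$ with $z\neq z^{\prime}$. After shortening it and changing signs, we may assume that $H>0$ on it. Both convex terms of $N^{2}$ are affine on the segment, so $H$ is constant there and $G(z+z^{\prime})=G(z)+G(z^{\prime})$. This forces $|y+y^{\prime}|=|y|+|y^{\prime}|$ and $(\ell(z^{\prime}),q(y^{\prime}))=\lambda(\ell(z),q(y))$ for some $\lambda>0$. Since $|\cdot|$ is rotund and $q$ vanishes only at $0$, we get $z^{\prime}=\lambda z$. So $z^{\prime}=z$, a contradiction. Thus $N$ is rotund, and every unit vector is a denting point.

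(ii) For $|b|\leq1$ the linear functional $\varphi_{b}(z):=3r+b\,\ell(z)$ satisfies $\varphi_{b}\leq H\leq N$. Take $y_{n}$ with $|y_{n}|=1$ and $g(y_{n})\rightarrow1$, and put $w_{n}:=(1,y_{n})$. Then $G(w_{n})\rightarrow0$ and $G(-w_{n})\rightarrow2$, so $N(w_{n})\rightarrow3$. Also $\varphi_{b}(w_{n})\rightarrow3$. Hence all the $\varphi_{b}$ have norm one, and the dual sphere contains a segment.

For $v:=(\frac14,0)$ we have $N(v)=\varphi_{1}(v)=1$, and therefore $N(v+w_{n}/N(w_{n}))\rightarrow2$. The sequence $(w_{n})$ has no convergent subsequence, since $g$ does not attain its norm. So $N$ is not CLUR.

(iii) Let $h:=\min_{|b|\leq1}(\varphi_{b}+b^{2}/2)$ and $M:=\{h\leq0\}$. Explicitly, $h(z)=3r-\psi(\ell(z))$, where $\psi(s)=s^{2}/2$ for $|s|\leq1$ and $\psi(s)=|s|-\frac12$ otherwise. Thus $h$ is $C^{1}$, and its derivative at each point is one of the $\varphi_{b}$. Since $M$ is the union of the half-spaces $\{\varphi_{b}+b^{2}/2\leq0\}$, we have $d=h_{+}$, and $\iota_{M}$ is regular. The points $(1,\pm y)$ lie in $M$ when $g(y)$ is large, but $(1,0)\notin M$. So $M$ is not convex.

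On the nonempty open set $O:=\{h>0,\ \ell<-1\}$ we have $d=\varphi_{1}+\frac12$. Hence $x-d(x)v$ is a nearest point to $x\in O$. If $m$ is any nearest point to $x$, then $d$ decreases at unit speed along $[x,m]$, so that $\varphi_{1}(x-m)=N(x-m)$. By rotundity $m=x-d(x)v$. Finally, $\varphi_{-1}(v)=\frac12$. So for large $s$,
\[
d(x+sv)\leq\varphi_{-1}(x)+\tfrac s2+\tfrac12<d(x)+s.
\]
The right-hand side is the distance from $x+sv$ to $x-d(x)v$. \hfill$\square$

\section{Solarity without smoothness}

The usual smooth norms on $c_{0}$ are as far from being Kadec as possible. Such norms can be treated by a different argument. Let us say that a norm is \emph{locally weakly uniformly continuous} if every $v\neq0$ is the centre of a ball on which the norm is uniformly continuous for the weak uniformity. This holds for every norm which, off the origin, locally depends on finitely many continuous linear functionals.

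\begin{theorem}
\label{t3}If the norm of $X$ is locally weakly uniformly continuous, then every strongly Tchebychev subset of $X$ is a sun. If the norm is also G\^{a}teaux smooth, every such set is convex.
\end{theorem}

Proof. Let $M$ be strongly Tchebychev, $x\notin M$ and $p:=Px$. The map $P$ is continuous, and the numbers $\lambda\geq0$ with $P(x+\lambda(x-p))=p$ form a closed interval. As $x$ is arbitrary, it suffices to show that this interval is not reduced to $\{0\}$.

Let the norm be weakly uniformly continuous on the closed ball of centre $x-p$ and radius $r$. Choose a closed ball $U$ of centre $x$ and radius at most $r/4$ on which $\Vert Pz-p\Vert\leq r/2$. Choose $\lambda>0$ so small that $\Phi(z):=x+\lambda(x-Pz)$ maps $U$ into itself.

There is a net $(z_{i})$ in $U$ such that $z_{i}-\Phi(z_{i})\rightarrow0$ weakly. This is the weak approximate fixed point property (\cite{BKL}), whose proof we recall. Given a continuous linear map $\pi:X\rightarrow\mathbb{R}^{n}$ and $\varepsilon>0$, cover $\pi(U)$ by finitely many open $\varepsilon$-balls with centres $\pi(a_{k})$, $a_{k}\in U$, and take a subordinate partition of unity $(\mu_{k})$. By Brouwer's theorem, the map $z\mapsto\sum_{k}\mu_{k}(\pi\Phi(z))a_{k}$ has a fixed point $z$ in the convex hull of the $a_{k}$. It satisfies $\Vert\pi(z-\Phi(z))\Vert<\varepsilon$.

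Put $y_{i}:=Pz_{i}$ and $x_{i}:=(z_{i}+\lambda y_{i})/(1+\lambda)$. Since $x_{i}\in\lbrack y_{i},z_{i}]$, the point $y_{i}$ is nearest to $x_{i}$. Moreover $x_{i}-x=(z_{i}-\Phi(z_{i}))/(1+\lambda)$ has norm at most $r/2$ and tends weakly to $0$. All the vectors whose norms are compared below lie within $r$ of $x-p$. Hence
\[
\Vert x-y_{i}\Vert=\Vert x_{i}-y_{i}\Vert+o(1)\leq\Vert x_{i}-p\Vert+o(1)=d(x)+o(1).
\]
By well-posedness $y_{i}\rightarrow p$ in norm. So $(z_{i})$ converges weakly to $\bar{z}:=x+\lambda(x-p)\in U$, and
\[
\Vert\bar{z}-p\Vert=\Vert z_{i}-y_{i}\Vert+o(1)\leq\Vert z_{i}-P\bar{z}\Vert+o(1)=d(\bar{z})+o(1).
\]
Thus $P\bar{z}=p$. \hfill$\square$

\medskip

We finish with the E-spaces considered in \cite{VZ}, which are the reflexive rotund Kadec spaces. Reflexivity makes Lau's theorem available (\cite{La}; see also \cite{BF}): if $X$ is reflexive and Kadec and $S\subset X$ is nonempty and closed, then for $x$ in a residual subset of $X$ every minimizing sequence for the distance from $x$ to $S$ has a convergent subsequence. The following consequence may be known to specialists. It shows that in the reflexive case continuity of the projection is enough.

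\begin{proposition}
\label{p2}In a reflexive Kadec space, in particular in an E-space, every Tchebychev set $M$ with continuous metric projection is a sun.
\end{proposition}

Proof. We may assume that $M\neq X$. The unit field $v(z):=(z-Pz)/d(z)$ is continuous on $X\setminus M$. For $n\geq2$, a partition of unity gives a locally Lipschitz field $v_{n}$ with $\Vert v_{n}\Vert\leq1$ and $\Vert v_{n}-v\Vert\leq1/n$. Given $x\notin M$, let $\gamma_{n}^{\prime}=v_{n}(\gamma_{n})$ and $\gamma_{n}(0)=x$. As $s\downarrow0$,
\[
d(\gamma_{n}(t-s))\leq\Vert\gamma_{n}(t-s)-P\gamma_{n}(t)\Vert\leq d(\gamma_{n}(t))-(1-1/n)s+o(s).
\]
Since $d\circ\gamma_{n}$ is Lipschitz, we get $d(\gamma_{n}(t))\geq d(x)+(1-1/n)t$. So the $1$-Lipschitz curve $\gamma_{n}$ stays away from $M$ and is defined for all $t\geq0$.

It follows that, for $R>d(x)$, the set $S_{R}:=\{d\geq R\}$ is at distance $t:=R-d(x)$ from $x$, and that the points $\gamma_{n}(t/(1-1/n))$ form a minimizing sequence for this distance.

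Suppose that $x$ satisfies the conclusion of Lau's theorem for all the sets $S_{R}$ with $R$ rational. Such points are dense in $X\setminus M$. Then $(\gamma_{n}(t))_{n}$ is relatively compact for a dense set of values $t>0$. By Ascoli's theorem, a subsequence of $(\gamma_{n})$ converges locally uniformly to a curve $\gamma$ with $\gamma^{\prime}=v(\gamma)$ and $d(\gamma(t))=d(x)+t$. Since $\Vert\gamma(t)-Px\Vert\leq d(x)+t$, we have $P\gamma(t)=Px$. The differential equation becomes $\gamma^{\prime}=(\gamma-Px)/(d(x)+t)$, whence $\gamma(t)=x+tv(x)$.

Thus $d(x+tv(x))=d(x)+t$ for all $t\geq0$, for a dense set of points $x\notin M$. By continuity this holds for every $x\notin M$, which means that $M$ is a sun. \hfill$\square$

\end{document}
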